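# The Complexity of Paraconsistent Constructive Modal Logics and Their Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Kozhemiachenko, and Olivetti introduced five constructive modal expansions of Nelson's logic, proved them decidable, and conjectured that they are PSpace-complete. We prove this for every logic obtained by imposing inclusions between the four accessibility relations of their frames. There are exactly 98 such logics. We axiomatise them and give sequent calculi that produce finite counter-models. For each logic and each set of its connectives, we then classify entailment from finitely many premises as in P, NP-complete, coNP-complete, or PSpace-complete. Global premises make the problem ExpTime-complete when implication and a box are available, and do not change the classification otherwise. In fragments with a modality, all lower bounds hold with one variable. We also determine which fragments have counter-models of polynomial size.

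**Keywords:** constructive modal logic · Nelson logic · sequent calculi · counter-models · computational complexity.

## 1 Introduction

The constructive modal logics of Wijesekera [18] and of Bellin, de Paiva, and Ritter [2] interpret modalities on intuitionistic frames without connecting the accessibility relation to the preorder. Gao, Kozhemiachenko, and Olivetti [9] transferred this approach to Nelson's paraconsistent logic $\mathsf{N4}$ in order to model conflicting beliefs and obligations. Their frames have four accessibility relations, which govern the truth and the falsity of $\Box$ and $\lozenge$. The logic of all frames is $\mathsf{CN4K}$, and identifying relations gives its extensions $\mathsf{CN4K}^\pm$, $\mathsf{CN4K}^\curlyvee$, $\mathsf{CN4K}^{\Join}$, and $\mathsf{CN4K}^1$. It is shown in [9] that these five logics have complete Hilbert and cut-free sequent calculi and are decidable. The authors conjecture PSpace-completeness and ask for calculi that produce counter-models. Other modal expansions of Nelson-type logics have since been axiomatised in [14].

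Without strong negation, more is known. Membership of $\mathsf{CK}$ in PSpace is regarded as folklore [10], Dalmonte [5] proved PSpace-completeness of its variant over minimal logic, and terminating calculi with counter-model extraction appear in [6]. The conjectured bound is thus the expected one. It does not, however, show how the choice of frames affects complexity, because intuitionistic implication is PSpace-hard on its own [16].

In this paper, we prove the conjecture as one case of a classification that does show this. We allow arbitrary *inclusions* between the four relations and obtain the following results.

1. Inclusions determine exactly 98 logics. Each has a strongly complete Hilbert calculus and a cut-free sequent calculus with counter-model extraction (Theorems 1 and 2).
2. For each of these logics and each set of connectives, we classify finite entailment, with and without global premises (Theorem 3).
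3. A fragment has polynomial counter-models exactly when it has no implication and none of its boxes interacts with one of its diamonds (Theorem 4).

In particular, implication-free entailment is coNP-complete in $\mathsf{CN4K}$ and $\mathsf{CN4K}^{\Join}$, but PSpace-complete in the other three logics of [9]. With ${\sim}$ and $\Box$ as the only connectives, it is NP-complete in $\mathsf{CN4K}^\curlyvee$ and $\mathsf{CN4K}^1$, and polynomial in the other three.

The closest precedent is the work of Donini et al. [7, 8] on classical description logics. They identified disjunction and the interplay of quantifiers as two separate sources of hardness, and one of our reductions builds on theirs. Fragments of classical modal logics are surveyed in [3], and Achilleos [1] classifies diamond-free fragments of classical logics with inclusions between relations. These results do not apply directly here, since the constructive $\lozenge$ is not the Boolean dual of $\Box$ and does not distribute over $\vee$.

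The proof of Theorem 1 is given in the appendix.

## 2 Modal expansions of Nelson's logic and their fragments

Formulas are built from variables by ${\sim},\wedge,\vee,\to,\Box,\lozenge$. We recall the semantics from [9], writing $R_1,R_2,R_3,R_4$ for the relations denoted there by $R^+_\Box,R^-_\lozenge,R^+_\lozenge,R^-_\Box$.

**Definition 1 (Models).** A *frame* consists of a non-empty preordered set $\langle W,\le\rangle$ and binary relations $R_1,\dots,R_4$ on $W$. A *model* adds valuations $v^+,v^-$ that send variables to upward closed sets. Support is defined as follows.

| $\psi$ | $w\Vdash^+\psi$ iff | $w\Vdash^-\psi$ iff |
|---|---|---|
| $p$ | $w\in v^+(p)$ | $w\in v^-(p)$ |
| ${\sim}\phi$ | $w\Vdash^-\phi$ | $w\Vdash^+\phi$ |
| $\phi\wedge\chi$ | $w\Vdash^+\phi$ and $w\Vdash^+\chi$ | $w\Vdash^-\phi$ or $w\Vdash^-\chi$ |
| $\phi\vee\chi$ | $w\Vdash^+\phi$ or $w\Vdash^+\chi$ | $w\Vdash^-\phi$ and $w\Vdash^-\chi$ |
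| $\phi\to\chi$ | $\forall w'\ge w$: if $w'\Vdash^+\phi$, then $w'\Vdash^+\chi$ | $w\Vdash^+\phi$ and $w\Vdash^-\chi$ |
| $\Box\phi$ | $\forall w'\ge w\ \forall u\in R_1(w'):u\Vdash^+\phi$ | $\forall w'\ge w\ \exists u\in R_4(w'):u\Vdash^-\phi$ |
| $\lozenge\phi$ | $\forall w'\ge w\ \exists u\in R_3(w'):u\Vdash^+\phi$ | $\forall w'\ge w\ \forall u\in R_2(w'):u\Vdash^-\phi$ |

We say that $\phi$ is *true* at $w$ if $w\Vdash^+\phi$, and that it *fails* at $w$ otherwise. By induction on formulas, both kinds of support persist along $\le$. Two formulas are *equivalent* if they are true at the same states of every model.

**Definition 2 (Logics and entailment).** Let $\preceq$ be a preorder on $\{1,2,3,4\}$. A *$\preceq$-frame* is a frame in which $a\preceq e$ implies $R_a\subseteq R_e$. The logic $\mathsf{CN4K}^\preceq$ consists of the formulas true everywhere in all models on $\preceq$-frames.

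With $\preceq$ fixed, a *$\Theta$-model* is a model on a $\preceq$-frame in which all formulas of $\Theta$ are true everywhere. We write $\Gamma\models_\Theta\chi$ if, in every $\Theta$-model, $\chi$ is true wherever all formulas of $\Gamma$ are. The members of $\Theta$ are *global premises*. If $\Theta=\varnothing$, we write $\Gamma\models\chi$ and speak of *local* entailment.

Entailment in [9] is local. The five logics considered there correspond to the equivalence relations with the following classes.

| $\mathsf{CN4K}$ | $\mathsf{CN4K}^\pm$ | $\mathsf{CN4K}^\curlyvee$ | $\mathsf{CN4K}^{\Join}$ | $\mathsf{CN4K}^1$ |
|---|---|---|---|---|
| singletons | $\{1,3\},\{2,4\}$ | $\{1,4\},\{2,3\}$ | $\{1,2\},\{3,4\}$ | $\{1,2,3,4\}$ |

As is usual for $\mathsf{N4}$ (cf. [12]), we push strong negation inwards. Define two *boxes* and two *diamonds*:
$$[1]\phi=\Box\phi,\qquad [2]\phi={\sim}\lozenge{\sim}\phi,\qquad \langle3\rangle\phi=\lozenge\phi,\qquad \langle4\rangle\phi={\sim}\Box{\sim}\phi.$$
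Throughout, $b,b'\in\{1,2\}$ and $c,d\in\{3,4\}$. The truth condition of $[b]$ is that of $\Box$ with $R_b$ in place of $R_1$. The truth condition of $\langle c\rangle$ is that of $\lozenge$ with $R_c$ in place of $R_3$.

*Normal formulas* are built from *literals* $p,{\sim}p$ by $\wedge,\vee,\to$, boxes, and diamonds. When speaking of their length and subformulas, we treat literals, boxes, and diamonds as primitive.

**Definition 3 (Fragments).** Let $C\subseteq\{{\sim},\wedge,\vee,\to,\Box,\lozenge\}$. A *$C$-formula* uses only connectives from $C$. The set $\widehat C$ consists of the operators that the members of $C$ contribute according to the following table.

| Member of $C$ | $\wedge$ | $\vee$ | $\to$ | $\Box$ | $\lozenge$ |
|---|---|---|---|---|---|
| contributes | $\wedge$ | $\vee$ | $\to$ | $[1]$ | $\langle3\rangle$ |
| and, if ${\sim}\in C$, also | $\vee$ | $\wedge$ | $\wedge$ | $\langle4\rangle$ | $[2]$ |

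We call $C$ *interacting* (for $\preceq$) if $\widehat C$ contains some $\langle c\rangle$ and $[b]$ with $c\preceq b$.

Thus no fragment of $\mathsf{CN4K}$ or $\mathsf{CN4K}^{\Join}$ is interacting. A fragment with a modality is interacting in $\mathsf{CN4K}^\pm$ iff it has both modalities, in $\mathsf{CN4K}^\curlyvee$ iff it has ${\sim}$, and in $\mathsf{CN4K}^1$ iff one of these conditions holds.

**Lemma 1.** *Every $C$-formula is equivalent to a normal formula over $\widehat C$ of no greater length. Every normal formula over $\widehat C$ without negated variables is equivalent to a $C$-formula of linear length in the same variables. Both translations take polynomial time.*

*Proof.* Put $p^+=p$, $p^-={\sim}p$, $({\sim}\phi)^\pm=\phi^\mp$, and
$$\begin{aligned}
(\phi\wedge\chi)^+&=\phi^+\wedge\chi^+, & (\phi\wedge\chi)^-&=\phi^-\vee\chi^-,\\
(\phi\vee\chi)^+&=\phi^+\vee\chi^+, & (\phi\vee\chi)^-&=\phi^-\wedge\chi^-,\\
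(\phi\to\chi)^+&=\phi^+\to\chi^+, & (\phi\to\chi)^-&=\phi^+\wedge\chi^-,\\
(\Box\phi)^+&=[1]\phi^+, & (\Box\phi)^-&=\langle4\rangle\phi^-,\\
(\lozenge\phi)^+&=\langle3\rangle\phi^+, & (\lozenge\phi)^-&=[2]\phi^-.
\end{aligned}$$
By induction, $w\Vdash^\pm\phi$ iff $\phi^\pm$ is true at $w$. For the second claim, unfold the boxes and diamonds. Where needed, express $\phi\vee\chi$ by ${\sim}({\sim}\phi\wedge{\sim}\chi)$, and $\phi\wedge\chi$ by ${\sim}({\sim}\phi\vee{\sim}\chi)$ or ${\sim}(\phi\to{\sim}\chi)$. ∎

## 3 Hilbert calculi for $\mathsf{CN4K}^\preceq$

The calculus $\mathcal H\mathsf{CN4K}$ of [9] proves exactly the formulas valid on all frames. Its rules are modus ponens and the following, which apply to theorems only ($\heartsuit\in\{\Box,\lozenge\}$):
$$\frac{\phi\to\chi}{\heartsuit\phi\to\heartsuit\chi}\qquad\qquad\frac{{\sim}\phi\to{\sim}\chi}{{\sim}\heartsuit\phi\to{\sim}\heartsuit\chi}.$$

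**Definition 4.** The calculus $\mathcal H^\preceq$ adds the following schemes to $\mathcal H\mathsf{CN4K}$:

- (A1) $[b']\phi\to[b]\phi$, for $b\preceq b'$;
- (A2) $\langle c\rangle\phi\to\langle d\rangle\phi$, for $c\preceq d$;
- (A3) $[b](\phi\to\chi)\to(\langle c\rangle\phi\to\langle c\rangle\chi)$, for $c\preceq b$.

Note that no axiom corresponds to an inclusion of a box relation in a diamond relation.

**Theorem 1.** *For every $\preceq$, $\Gamma$, and $\chi$, we have $\Gamma\models\chi$ iff $\chi$ is derivable from $\Gamma$ in $\mathcal H^\preceq$. There are exactly 98 distinct logics $\mathsf{CN4K}^\preceq$.*

It is observed in [9] that the axioms of $\mathsf{CN4K}^\pm$ and $\mathsf{CN4K}^\curlyvee$ together do not yield $\mathsf{CN4K}^1$. Up to double negations, they are the four schemes (A3). By Theorem 1, they axiomatise the frames with $R_3\cup R_4\subseteq R_1\cap R_2$.

## 4 Sequent calculi and counter-models

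Fix $\preceq$ and a finite set $\Theta$ of normal formulas. Our calculi follow the familiar pattern of saturating a sequent before moving to another state (cf. [6] for counter-model extraction in $\mathsf{CK}$). Their modal rules generalise those of [9].

**Definition 5.** A *sequent* $\Gamma\Rightarrow\Delta$ consists of finite sets of normal formulas with $\Theta\subseteq\Gamma$ and $\Delta\ne\varnothing$. A state *violates* it if all of $\Gamma$ is true and all of $\Delta$ fails there. It is *valid* if no state of a $\Theta$-model violates it. It is an *axiom* if $\Gamma\cap\Delta$ contains a literal. Put
$$\Gamma^a=\{\psi\mid [b]\psi\in\Gamma\text{ for some }b\succeq a\}.$$
The rules with conclusion $\Gamma\Rightarrow\Delta$ are the following.

| Rule | Condition | Premises |
|---|---|---|
| $\wedge_l$ | $\phi\wedge\chi\in\Gamma$ | $\Gamma,\phi,\chi\Rightarrow\Delta$ |
| $\wedge_r$ | $\phi\wedge\chi\in\Delta$ | $\Gamma\Rightarrow\Delta,\phi$ and $\Gamma\Rightarrow\Delta,\chi$ |
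| $\vee_l$ | $\phi\vee\chi\in\Gamma$ | $\Gamma,\phi\Rightarrow\Delta$ and $\Gamma,\chi\Rightarrow\Delta$ |
| $\vee_r$ | $\phi\vee\chi\in\Delta$ | $\Gamma\Rightarrow\Delta,\phi,\chi$ |
| $\to_l$ | $\phi\to\chi\in\Gamma$ | $\Gamma\Rightarrow\Delta,\phi$ and $\Gamma,\chi\Rightarrow\Delta$ |
| $\to_r$ | $\phi\to\chi\in\Delta$, $\phi\in\Gamma$ | $\Gamma\Rightarrow\Delta,\chi$ |
| $J_\to$ | $\phi\to\chi\in\Delta$, $\phi\notin\Gamma$ | $\Gamma,\phi\Rightarrow\chi$ |
| $J_\Box$ | $[b]\chi\in\Delta$ | $\Theta,\Gamma^b\Rightarrow\chi$ |
| $J_\lozenge$ | $\langle c\rangle\phi\in\Gamma$, $\langle d\rangle\chi\in\Delta$, $c\preceq d$ | $\Theta,\Gamma^c,\phi\Rightarrow\chi$ |

The first six rules are *static*. They apply only when every premise differs from the conclusion. A sequent is *saturated* if no static rule applies. The last three rules are *jumps* and apply only to saturated sequents.

Clearly, $\Gamma\models_\Theta\chi$ iff $\Theta,\Gamma\Rightarrow\chi$ is valid.

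**Lemma 2.** *If a state $w$ of a $\Theta$-model violates the conclusion of a rule, then some state of the same model violates a premise.*

*Proof.* For a static rule, $w$ itself does so (for $\to_r$, use persistence). For $J_\to$, take $w'\ge w$ where $\phi$ is true and $\chi$ fails.

For $J_\Box$, take $w'\ge w$ and $u\in R_b(w')$ where $\chi$ fails. As $u\in R_{b'}(w')$ for all $b'\succeq b$, the set $\Gamma^b$ is true at $u$.

For $J_\lozenge$, take $w'\ge w$ such that $\chi$ fails throughout $R_d(w')$, and then $u\in R_c(w')$ where $\phi$ is true. As $u\in R_a(w')$ for all $a\succeq c$, the set $\Gamma^c$ is true and $\chi$ fails at $u$. ∎

One sequent *contains* another if it does so on both sides.

**Definition 6.** A *refutation* of a sequent $s_0$ is a finite set $\mathcal R$ of saturated sequents, none of them an axiom, such that $s_0$ and every jump premise of a member of $\mathcal R$ are each contained in some member of $\mathcal R$.

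**Lemma 3 (Truth lemma).** *Let $\mathcal R$ be a refutation of $s_0$ whose succedents have at most $n$ formulas. Then $s_0$ is violated in a $\Theta$-model with at most $n|\mathcal R|+1$ states.*

*Proof.* The states are the pairs $(s,\mu)$ with $s=(\Gamma\Rightarrow\Delta)\in\mathcal R$ and $\mu\in\Delta$, and one further state $t$. Pairs are preordered by inclusion of antecedents, and $t$ is comparable only with itself. A literal is true at $(s,\mu)$ iff it belongs to $\Gamma$. All literals are true at $t$, which plays the role of the trivial model of [9]. Draw labelled arrows as follows.

1. For each $a\in\{1,2,3,4\}$, draw an $a$-arrow from $t$ to $t$.
2. If $\mu=[b]\chi$, draw a $b$-arrow from $(s,\mu)$ to a state whose sequent contains $\Theta,\Gamma^b\Rightarrow\chi$.
3. For each $\langle c\rangle\phi\in\Gamma$, draw a $c$-arrow from $(s,\mu)$. If $\mu=\langle d\rangle\chi$ with $c\preceq d$, it leads to a state whose sequent contains $\Theta,\Gamma^c,\phi\Rightarrow\chi$. Otherwise, it leads to $t$.

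Let $R_a$ consist of the arrows with labels $e\preceq a$. This gives a $\preceq$-frame, and every normal formula is true at $t$. We show by induction on $\psi$ that $\psi$ is true at $(s,\mu)$ if $\psi\in\Gamma$, and fails there if $\psi\in\Delta$. For literals, this holds because $s$ is not an axiom. For $\wedge$ and $\vee$, it follows from saturation.

If $\phi\to\chi\in\Gamma$, every state above $(s,\mu)$ has $\phi$ in its succedent or $\chi$ in its antecedent, so the implication is true. If $\phi\to\chi\in\Delta$, its failure is witnessed by $(s,\mu)$ itself when $\phi\in\Gamma$, and otherwise by a state whose sequent contains $\Gamma,\phi\Rightarrow\chi$.

If $[b]\chi\in\Gamma$, every state above $(s,\mu)$ has $[b]\chi$ in its antecedent. An arrow from such a state with label $a\preceq b$ thus ends in $t$ or in a state with $\chi$ in its antecedent. If $[b]\chi\in\Delta$, the state $(s,[b]\chi)\ge(s,\mu)$ has a $b$-arrow to a state where $\chi$ fails.

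If $\langle c\rangle\phi\in\Gamma$, clause 3 gives every state above $(s,\mu)$ a $c$-arrow to a state where $\phi$ is true. If $\langle d\rangle\chi\in\Delta$, consider $(s,\langle d\rangle\chi)\ge(s,\mu)$. All its arrows come from clause 3, and those in $R_d$ end in states where $\chi$ fails.

Since all antecedents include $\Theta$, we have a $\Theta$-model. Any state whose sequent contains $s_0$ violates $s_0$. ∎

**Theorem 2.** *A sequent is provable iff it is valid iff it has no refutation. In particular, a saturated sequent is valid iff it is an axiom or has a valid jump premise.*

*Proof.* Provable sequents are valid by Lemma 2, and valid ones have no refutation by Lemma 3. Let $s_0$ be unprovable and let $\Sigma$ be the set of its subformulas. An unprovable sequent over $\Sigma$ that is not saturated has a strictly larger unprovable premise over $\Sigma$. Iterating, we see that it is contained in an unprovable saturated sequent. Moreover, all jump premises of an unprovable saturated sequent are unprovable. Hence the unprovable saturated sequents over $\Sigma$ form a refutation of $s_0$. ∎

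## 5 Complexity

We now state the main result. Inputs are finite sets of formulas, written as strings.

**Theorem 3 (Classification).** *Fix a logic $\mathsf{CN4K}^\preceq$ and a set $C$ of connectives. Deciding $\Gamma\models\chi$ for $C$-formulas has the following complexity.*

| $\widehat C$ contains | $C$ not interacting | $C$ interacting |
|---|---|---|
| neither $\to$ nor $\vee$ | in P | NP-complete |
| $\vee$, but neither $\to$ nor $\wedge$ | in P | PSpace-complete |
| $\wedge$ and $\vee$, but not $\to$ | coNP-complete | PSpace-complete |
| $\to$ | PSpace-complete | PSpace-complete |

*The same table holds for $\Gamma\models_\Theta\chi$ with $\Theta$ part of the input, except that this problem is ExpTime-complete when $\widehat C$ contains $\to$ and a box. If $C$ contains $\Box$ or $\lozenge$, all lower bounds hold for formulas in one variable.*

By Lemma 1, we may work with normal formulas over $\widehat C$. We write $n$ for the total length of the input and $\Sigma$ for the set of its subformulas, so that $|\Sigma|\le n$.

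### 5.1 Upper bounds

**Lemma 4.** *Entailment is in ExpTime. It is in PSpace if $\Theta=\varnothing$, if ${\to}\notin\widehat C$, or if $\widehat C$ contains no box.*

*Proof.* There are at most $4^n$ sequents over $\Sigma$. The provable ones can be computed in exponential time by closing the axioms under the rules.

For the space bounds, consider the following search. It succeeds on axioms. On any other unsaturated sequent, it takes the first applicable static rule and succeeds iff it succeeds on all premises. On any other saturated sequent, it succeeds iff it succeeds on some jump premise. Suppose that the search terminates. Success yields a proof. In case of failure, the saturated sequents on which it failed form a refutation.

There are at most $2n$ consecutive static steps. Between modal jumps, the antecedent never shrinks and grows at each $J_\to$. Hence there are $O(n^2)$ steps between modal jumps. If $\Theta=\varnothing$, each modal jump lowers the maximal modal depth of the sequent, and no rule raises it. If ${\to}\notin\widehat C$, the same holds for the modal depth of the succedent. In both cases, the recursion has depth $O(n^3)$ and uses polynomial space.

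If there are no boxes, every modal jump premise belongs to the set $Z$ of the at most $n^2$ sequents $\Theta,\phi\Rightarrow\psi$ with $\phi,\psi\in\Sigma$. For $X\subseteq Z$, let the *$X$-search* accept a modal jump premise iff it is in $X$, without exploring it. This search uses polynomial space. Let $F(X)$ consist of the members of $Z$ on which it succeeds.

The map $F$ is monotone, so iteration from $\varnothing$ reaches a fixed point $X^*$ within $n^2$ rounds. Members of $X^*$ are provable, by induction on the rounds. The saturated sequents that fail in the $X^*$-searches from $Z\setminus X^*$ form a refutation of every member of $Z\setminus X^*$. Thus $X^*$ consists of exactly the valid members of $Z$, and the $X^*$-search decides the input. ∎

In the rest of this subsection, ${\to}\notin\widehat C$. Observe that if $C$ is not interacting, then $\Gamma^c=\varnothing$ in $J_\lozenge$. The premise of this rule is then $\Theta,\phi\Rightarrow\psi$ for some $\phi,\psi\in\Sigma$.

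**Lemma 5.** *If $\widehat C$ contains neither $\to$ nor $\vee$, entailment is in NP. If, moreover, $C$ is not interacting, it is in P.*

*Proof.* Let $\Pi$ be the closure of $\Theta\cup\Gamma$ under taking conjuncts. A conjunction is entailed iff both conjuncts are. For any other $\chi$, the sequent $\Pi\Rightarrow\chi$ is saturated. By Theorem 2, $\Gamma\models_\Theta\chi$ then holds iff

- $\chi$ is a literal in $\Pi$; or
- $\chi=[b]\psi$ and $\Pi^b\models_\Theta\psi$; or
- $\chi=\langle d\rangle\psi$ and $\Pi^c,\phi\models_\Theta\psi$ for some $\langle c\rangle\phi\in\Pi$ with $c\preceq d$.

If we guess $\langle c\rangle\phi$ in the last case, the recursion visits each subformula occurrence of $\chi$ at most once. This gives the NP bound.

If $C$ is not interacting, tabulate $\phi\models_\Theta\psi$ for $\phi,\psi\in\Sigma$ in order of increasing length of $\psi$. Each entry, and finally the input, is decided by the same recursion, with table look-ups replacing the guesses. ∎

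**Lemma 6.** *If $\widehat C$ contains neither $\to$ nor $\wedge$ and $C$ is not interacting, entailment is in P.*

*Proof.* The *leaves* of a formula are obtained by splitting outermost disjunctions as long as possible. We show by induction on $\chi$ that $\Gamma\models_\Theta\chi$ implies $\Gamma_0\models_\Theta\chi$ for some $\Gamma_0\subseteq\Gamma$ with $|\Gamma_0|\le1$. The induction also yields the algorithm.

Let $f$ choose a leaf of each formula in $\Theta\cup\Gamma$, and define a sequent $s_f$. Its antecedent consists of $\Theta\cup\Gamma$, the chosen leaves, and the disjunctions on the way to them. Its succedent is the closure of $\{\chi\}$ under taking disjuncts. Each $s_f$ is saturated, and $\Gamma\models_\Theta\chi$ iff all $s_f$ are valid.

Call $\alpha$ *good* if $\chi$ has a leaf $\beta$ such that one of the following holds:

- $\alpha=\beta$ is a literal;
- $\alpha=[b']\phi$, $\beta=[b]\psi$, $b\preceq b'$, and $\phi\models_\Theta\psi$;
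- $\alpha=\langle c\rangle\phi$, $\beta=\langle d\rangle\psi$, $c\preceq d$, and $\phi\models_\Theta\psi$.

Apply Theorem 2, using the induction hypothesis for the premises of $J_\Box$. We find that $s_f$ is valid iff $\chi$ has a leaf $[b]\psi$ with $\varnothing\models_\Theta\psi$, or $f$ chooses a good leaf. Hence $\Gamma\models_\Theta\chi$ iff $\chi$ has such a leaf $[b]\psi$, or some member of $\Theta\cup\Gamma$ has only good leaves.

Goodness does not depend on $\Gamma$, so the claim follows. The criterion lets us tabulate $\Gamma_0\models_\Theta\psi$ for $\psi\in\Sigma$ and $\Gamma_0\subseteq\Sigma$ with $|\Gamma_0|\le1$, by increasing length of $\psi$, and then decide the input. ∎

**Lemma 7.** *If ${\to}\notin\widehat C$ and $C$ is not interacting, every invalid input has a refutation with at most $n(n^2+1)$ members. Hence entailment is in coNP.*

*Proof.* For an invalid sequent $s$ over $\Sigma$ with succedent $\{\chi\}$, define a set $T(s)$ by recursion on $\chi$. Follow invalid premises of static rules from $s$ until a saturated sequent $s'$ is reached. All jump premises of $s'$ are invalid. Let $T(s)$ consist of $s'$ and the members of $T(s'')$ for every $J_\Box$-premise $s''$ of $s'$.

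Since there is no implication, the boxed formulas in the succedent of $s'$ occur in $\chi$ outside the scope of all modalities. These occurrences are disjoint, so by induction $|T(s)|$ is at most the length of $\chi$.

Take the union of the sets $T(s)$, where $s$ is the input or an invalid sequent $\Theta,\phi\Rightarrow\psi$ with $\phi,\psi\in\Sigma$. Every $J_\lozenge$-premise of a member has the latter form, so the union is a refutation of the required size. Being a refutation can be checked in polynomial time. ∎

### 5.2 Lower bounds

We begin with the bounds inherited from propositional logic.

**Lemma 8.** *Let $\Gamma$ and $\chi$ be built from $p_1,\dots,p_k$ by $\wedge,\vee,\to$. Let $\heartsuit\in\{\Box,\lozenge\}$, and let $\sigma$ substitute $\heartsuit^ip$ for $p_i$. Then $\Gamma$ entails $\chi$ intuitionistically iff $\Gamma\models\chi$ iff $\sigma\Gamma\models\sigma\chi$. A counter-model to the last entailment gives an intuitionistic counter-model to the first on the same states.*

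*Proof.* The first equivalence is immediate from Definition 1. Given a counter-model to $\sigma\Gamma\models\sigma\chi$, make $p_i$ true where $\heartsuit^ip$ is true.

Conversely, take an intuitionistic counter-model on $W$ and use the states $W\times\{0,\dots,k\}$. Order $W\times\{0\}$ as $W$, and make every other state comparable only with itself. Let all four relations consist of the pairs $((w,i),(w,i+1))$. Make $p$ true at $(w,i)$ iff $i\ge1$ and $p_i$ is true at $w$. Then $\heartsuit^ip$ is true at $(w,0)$ iff $p_i$ is true at all $w'\ge w$, that is, iff $p_i$ is true at $w$. So we have a counter-model to $\sigma\Gamma\models\sigma\chi$. ∎

Intuitionistic validity of purely implicational formulas is PSpace-complete [16]. This gives the lower bound in the last row of the table, even with $\Gamma=\varnothing$.

For coNP-hardness in the third row, let $D$ be a disjunctive normal form in $x_1,\dots,x_k$, and let $D'$ result from replacing each $\neg x_i$ by a new variable $y_i$. As $D'$ is monotone, $D$ is a tautology iff $x_1\vee y_1,\dots,x_k\vee y_k\models D'$. When a modality is available, Lemma 8 reduces both arguments to one variable.

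Now let $C$ be interacting. Fix $\blacklozenge=\langle c\rangle$ and $\blacksquare=[b]$ in $\widehat C$ with $c\preceq b$. Following the idea of [7], we encode a family of sets by strings of modalities. Given subsets $S_1,\dots,S_N$ of a finite set $U$, put, for $u\in U$ and $0\le j\le N$,
$$\tau^j_u=O_{j+1}\cdots O_N\,p,\qquad\text{where } O_i=\begin{cases}\blacklozenge&\text{if }u\in S_i,\\ \blacksquare&\text{otherwise.}\end{cases}$$
For $V\subseteq U$, let $\tau^jV=\{\tau^j_u\mid u\in V\}$. A *move at level $j$* picks some $u\in V\cap S_j$ and replaces $V$ by $(V\setminus S_j)\cup\{u\}$. Moves never enlarge $V$, and no move exists if $V\cap S_j=\varnothing$.

**Lemma 9.** *For $j<N$, the jump premises of $\tau^jV\Rightarrow\blacklozenge^{N-j}p$ are exactly the sequents $\tau^{j+1}V'\Rightarrow\blacklozenge^{N-j-1}p$, where $V'$ results from $V$ by a move at level $j+1$. For $V\ne\varnothing$ and $j\le N$, we have $\tau^jV\models\blacklozenge^{N-j}p$ iff one can make successive moves at levels $j+1,\dots,N$ starting from $V$.*

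*Proof.* For $j<N$, the sequent is saturated and is not an axiom. The rule $J_\lozenge$ keeps the body of one $\blacklozenge$-formula of the antecedent and, as $c\preceq b$, the bodies of all its $\blacksquare$-formulas. This is a move. The second claim follows from Theorem 2 by downward induction on $j$, starting from $p\Rightarrow p$. ∎

**Lemma 10.** *If $C$ is interacting, local entailment in one variable is NP-hard. If also $\vee\in\widehat C$, it is PSpace-hard.*

*Proof.* Consider statements of the form
$$Q_1x_1\cdots Q_kx_k:\ \text{each of }K_1,\dots,K_m\text{ contains exactly one true literal},\tag{$*$}$$
where the $K_r$ are subsets of $U=\{x_1,\bar x_1,\dots,x_k,\bar x_k\}$. Their truth is PSpace-hard, and it is NP-hard when all quantifiers are existential (cf. [13]). Indeed, start from a quantified 3-CNF [17]. A clause $\ell_1\vee\ell_2\vee\ell_3$ holds iff some values of fresh variables $z_1,\dots,z_4$ make exactly one literal true in each of $\{\bar\ell_1,z_1,z_2\}$, $\{z_2,\ell_2,z_3\}$, and $\{z_3,z_4,\bar\ell_3\}$. Quantify the fresh variables existentially at the end of the prefix.

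Given $(*)$, let $N=2k+m$ and
$$S_i=S_{k+m+i}=\{x_i,\bar x_i\}\quad(1\le i\le k),\qquad S_{k+r}=K_r\quad(1\le r\le m).$$
For $0\le j\le k$, identify an assignment to $x_1,\dots,x_j$ with the set $V$ of its true literals, and put
$$\begin{aligned}\Gamma_j(V)=\tau^jV&\cup\{\tau^j_{x_i},\tau^j_{\bar x_i}\mid i>j,\ Q_i=\exists\}\\&\cup\{\blacksquare^{\,i-1-j}(\tau^{i-1}_{x_i}\vee\tau^{i-1}_{\bar x_i})\mid i>j,\ Q_i=\forall\}.\end{aligned}$$
Let $s_j(V)$ be the sequent $\Gamma_j(V)\Rightarrow\blacklozenge^{N-j}p$. We claim that $s_j(V)$ is valid iff $(*)$, without its first $j$ quantifiers, is true under $V$. We use downward induction on $j$.

For $j=k$, apply Lemma 9. If every $K_r$ meets $V$ exactly once, there is a move at each remaining level, and it leaves $V$ unchanged. Conversely, suppose that all remaining moves can be made. The move at level $k+m+i$ needs the literal of $x_i$ that belongs to $V$. Hence no element of $V$ is lost at levels $k+1,\dots,k+m$, and so each $V\cap K_r$ is a singleton.

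For $j<k$, all members of $\Gamma_j(V)$ begin with $\blacksquare$, except those associated with $x_{j+1}$. If $Q_{j+1}=\exists$, there are two of these, both beginning with $\blacklozenge$. Then $s_j(V)$ is saturated and is not an axiom, and its jump premises are
$$s_{j+1}(V\cup\{x_{j+1}\})\quad\text{and}\quad s_{j+1}(V\cup\{\bar x_{j+1}\}).$$
By Theorem 2, it is valid iff one of them is. If $Q_{j+1}=\forall$, the rule $\vee_l$ splits $s_j(V)$ into two saturated sequents that are not axioms. Their only jump premises are, respectively, the two displayed sequents. So $s_j(V)$ is valid iff both are.

Thus $(*)$ is true iff $\Gamma_0(\varnothing)\models\blacklozenge^Np$. This instance has polynomial size, and it contains $\vee$ only if some quantifier is universal. ∎

**Lemma 11.** *If $\widehat C$ contains $\to$ and a box $[b]$, entailment with global premises is ExpTime-hard in one variable.*

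*Proof.* It is ExpTime-complete to decide whether a classical unimodal formula $\theta$ holds at all worlds of some Kripke model [15]. Write $\theta$ using $\bot,\to,\Box$ and the variables $p_0,\dots,p_{k-1}$, with other Boolean connectives as abbreviations.

We first eliminate the variables by the method of [4, 11]. Put
$$\lambda=\neg\Box^{k+1}\bot,\qquad\delta_i=\Box^{i+1}\bot\wedge\neg\Box^i\bot.$$
Let $^*$ commute with $\bot$ and $\to$, and set $p_i^*=\neg\Box\neg\delta_i$ and $(\Box\psi)^*=\Box(\lambda\to\psi^*)$. Put $\eta=\lambda\to\theta^*$ and $\zeta=\neg\lambda$. Then $\theta$ holds throughout some model iff

$(\dagger)$ some classical model satisfies $\eta$ everywhere and refutes $\zeta$ somewhere.

Indeed, given a model of $\theta$, add new worlds $g_0,\dots,g_k$, where $g_{i+1}$ sees only $g_i$ and $g_0$ sees nothing. Let each old world see $g_k$, and let it see $g_i$, for $i<k$, iff it satisfies $p_i$. Then $\lambda$ holds exactly at the old worlds and $\delta_i$ exactly at $g_i$, which gives $(\dagger)$. Conversely, restrict a model as in $(\dagger)$ to its $\lambda$-worlds and make $p_i$ true where $p_i^*$ was true.

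Now read $\bot$ as the variable $p$ and $\Box$ as $[b]$. Let $\Xi$ be the set of subformulas of $\eta$ and $\zeta$, and put
$$\Theta=\{\eta\}\cup\{((\psi\to p)\to p)\to\psi\mid\psi\in\Xi\}.$$
We show that $(\dagger)$ holds iff $\varnothing\not\models_\Theta\zeta$. From left to right, order the classical model by identity, use its relation for all $R_a$, and let $p$ fail everywhere.

Conversely, take a $\Theta$-model in which $\zeta$ fails somewhere. Call $w$ *stable* if $p$ fails at $w$, and every $w'\ge w$ where $p$ fails makes the same members of $\Xi$ true as $w$. We observe:

$(\ddagger)$ if $\psi\in\Xi$ fails at $u$, then it fails at some stable $u'\ge u$.

Indeed, $(\psi\to p)\to p$ fails at $u$. So there is $u_1\ge u$ where $\psi\to p$ is true and $p$ fails. Among the states above $u_1$ where $p$ fails, choose $u'$ with a maximal set of true members of $\Xi$. By persistence, $u'$ is stable and $\psi\to p$ is true there, so $\psi$ fails at $u'$.

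Form a classical model on the stable states. Let $w$ see $u$ iff $\psi$ is true at $u$ for every $[b]\psi\in\Xi$ true at $w$. We show by induction that classical truth agrees with truth in the original model on $\Xi$. The case of $\bot$ is immediate, and so is the classical truth of true implications and true boxed formulas.

If $\phi\to\psi$ fails at a stable $w$, then $(\ddagger)$ gives a stable $w'\ge w$ where $\phi$ is true and $\psi$ fails. By stability, the same holds at $w$. If $[b]\psi$ fails at $w$, take $w'\ge w$ and $u\in R_b(w')$ where $\psi$ fails, and apply $(\ddagger)$ to get $u'$. By persistence, $w$ sees $u'$. This completes the induction.

Hence $\eta$ holds throughout the classical model, and $\zeta$ is refuted somewhere by $(\ddagger)$. Since ExpTime is closed under complement, the lemma follows. ∎

*Proof of Theorem 3.* Lemmas 4–7 give the upper bounds. The lower bounds follow from Lemma 8 and the two reductions after it, together with Lemmas 10 and 11. ∎

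In particular, the conjecture of [9] holds.

**Corollary 1.** *Validity in every logic $\mathsf{CN4K}^\preceq$ is PSpace-complete, already for formulas in one variable built from $\to$ and either one of the modalities.*

## 6 Size of counter-models

The differences in Theorem 3 rest on the usual assumptions of complexity theory. For counter-models, we obtain an unconditional dichotomy.

**Theorem 4.** *Fix $\preceq$ and $C$. Every invalid entailment between $C$-formulas of total length $n$, possibly with global premises, has a counter-model with at most $n4^n+1$ states. Moreover:*

1. *if ${\to}\notin C$ and $C$ is not interacting, then $O(n^4)$ states suffice;*
2. *otherwise, for each $k\ge1$ there is an invalid local entailment of length $O(k^2)$ whose counter-models all have at least $2^k$ states. One variable suffices if $C$ contains a modality.*

*Proof.* The refutation in the proof of Theorem 2 has at most $4^n$ members. The general bound and item 1 thus follow from Lemmas 3 and 7.

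Suppose that ${\to}\in C$. Take the conclusion $q_0$ and, for $1\le i\le k$, the premises
$$(x_i\to q_i)\to q_{i-1},\qquad(y_i\to q_i)\to q_{i-1},\qquad x_i\to(y_i\to q_k).$$
The binary tree of depth $k$ carries a counter-model: make $q_i$ true at depths greater than $i$, and make $x_i$ (respectively, $y_i$) true at the nodes whose $i$-th step goes left (respectively, right).

In any counter-model, if the premises are true and $q_{i-1}$ fails at a state, then both $x_i\to q_i$ and $y_i\to q_i$ fail there. By induction, for every choice of $z_i\in\{x_i,y_i\}$ there is a state where the premises and $z_1,\dots,z_k$ are true and $q_k$ fails. By the premises of the third kind, these $2^k$ states are distinct. Lemma 8 gives the one-variable version.

Suppose now that $C$ is interacting. Use Lemma 9 with $U=\{x_1,y_1,\dots,x_k,y_k\}$, $N=2k+1$, and, for $1\le i\le k$,
$$S_i=\{x_i,y_i\},\qquad S_{k+1}=\{y_1,\dots,y_k\},\qquad S_{k+1+i}=\{x_i\}\cup\{y_j\mid j\ne i\}.$$
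Starting from $U$, the first $k$ moves produce exactly the $2^k$ sets $V$ that contain one element of each pair. A move from such a $V$ at level $k+1$ keeps some $y_i$ and removes all other $y_j$. As $x_i\notin V$, no move is then possible at level $k+1+i$. Hence $\tau^0U\not\models\blacklozenge^Np$.

By Lemmas 2 and 9, every counter-model contains, for each such $V$, a state $w_V$ violating $\tau^kV\Rightarrow\blacklozenge^{k+1}p$. If $w_V=w_{V'}$ with $V\ne V'$, then $\tau^k\{x_i,y_i\}$ is true at this state for some $i$. But $\{x_i,y_i\}$ meets each of $S_{k+1},\dots,S_N$ exactly once. So $\tau^k\{x_i,y_i\}\models\blacklozenge^{k+1}p$ by Lemma 9, a contradiction. ∎

## 7 Conclusion and perspectives

In the full language, all 98 logics have the same complexity. Without implication, the classification depends on the logic only through whether the relation of some available diamond is included in that of some available box.

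Several questions remain. We have not determined which of the polynomial cases are P-complete. We have also imposed no conditions on the relations besides inclusions. Seriality, which is natural for obligations, changes the rule for diamonds: a move no longer needs a diamond in the antecedent, so the reduction of Lemma 10 breaks down. It would be interesting to extend the classification to serial, reflexive, and transitive frames, and to frames in which the relations are connected to the preorder.

## References

1. Achilleos, A.: Modal logics with hard diamond-free fragments. arXiv:1401.5846 (2014)
2. Bellin, G., de Paiva, V., Ritter, E.: Extended Curry–Howard correspondence for a basic constructive modal logic. In: Methods for Modalities 2 (2001)
3. Bezhanishvili, N., ten Cate, B., Ganguly, A., Meier, A.: Modal fragments. arXiv:2603.05055 (2026)
4. Chagrov, A., Rybakov, M.: How many variables does one need to prove PSPACE-hardness of modal logics? In: Advances in Modal Logic 4, pp. 71–82 (2003)
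5. Dalmonte, T.: Minimal modal logics, constructive modal logics and their relations. arXiv:2309.02367 (2023)
6. Dalmonte, T., Grellois, C., Olivetti, N.: Terminating calculi and countermodels for constructive modal logics. In: TABLEAUX 2021. Springer (2021)
7. Donini, F.M., Hollunder, B., Lenzerini, M., Marchetti Spaccamela, A., Nardi, D., Nutt, W.: The complexity of existential quantification in concept languages. Artificial Intelligence 53, 309–327 (1992)
8. Donini, F.M., Lenzerini, M., Nardi, D., Nutt, W.: The complexity of concept languages. Information and Computation 134, 1–58 (1997)
9. Gao, H., Kozhemiachenko, D., Olivetti, N.: Paraconsistent constructive modal logic. arXiv preprint (August 2025)
10. Gao, H., Olivetti, N.: Taming complexity in intuitionistic modal logic: the case of FIK and its shallow calculus. arXiv:2606.31877 (2026)
11. Halpern, J.Y.: The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. Artificial Intelligence 75, 361–372 (1995)
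12. Kamide, N., Wansing, H.: Proof theory of Nelson's paraconsistent logic: a uniform perspective. Theoretical Computer Science 415, 1–38 (2012)
13. Schaefer, T.J.: The complexity of satisfiability problems. In: STOC 1978, pp. 216–226 (1978)
14. Sedlár, I., Vigiani, P.: Modal extensions of generalised Nelson logics. arXiv:2610.10008 (2026)
15. Spaan, E.: Complexity of Modal Logics. PhD thesis, University of Amsterdam (1993)
16. Statman, R.: Intuitionistic propositional logic is polynomial-space complete. Theoretical Computer Science 9, 67–72 (1979)
17. Stockmeyer, L.J.: The polynomial-time hierarchy. Theoretical Computer Science 3, 1–22 (1976)
18. Wijesekera, D.: Constructive modal logics I. Annals of Pure and Applied Logic 50, 271–301 (1990)

## Appendix

*Proof of Theorem 1.* The schemes (A1)–(A3) are valid under the corresponding inclusions. Modus ponens preserves truth at a state, and the modal rules preserve validity on any class of frames. This gives soundness.

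For completeness, note that $\mathcal H^\preceq$ proves every formula valid on all frames, including $\phi\leftrightarrow\phi^+$. We may therefore assume that all formulas are normal. The class of models on $\preceq$-frames and the support conditions are first-order definable, so by compactness we may also assume that $\Gamma$ is finite. By Theorem 2 with $\Theta=\varnothing$, it remains to show that $\bigwedge\Gamma\to\bigvee\Delta$ is a theorem of $\mathcal H^\preceq$ whenever $\Gamma\Rightarrow\Delta$ is provable. Here the empty conjunction is $p\to p$.

We use induction on the proof. Axioms, static rules, and $J_\to$ need only positive intuitionistic logic. For the modal jumps, observe that the modal rules and double negation make both boxes and both diamonds monotone over provable implications.

For $J_\Box$, monotonicity turns the induction hypothesis into $[b]\bigwedge\Gamma^b\to[b]\chi$. By (A1), $\bigwedge\Gamma$ implies $[b]\psi$ for each $\psi\in\Gamma^b$. These formulas jointly imply $[b]\bigwedge\Gamma^b$ on all frames, and hence provably.

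For $J_\lozenge$, let $c\preceq b$. Applying monotonicity to $\psi\to(\alpha\to\alpha\wedge\psi)$ and using (A3), we prove
$$([b]\psi\wedge\langle c\rangle\alpha)\to\langle c\rangle(\alpha\wedge\psi).$$
Start with $\langle c\rangle\phi\in\Gamma$ and use this once for each $\psi\in\Gamma^c$. We obtain that $\bigwedge\Gamma$ implies $\langle c\rangle(\phi\wedge\bigwedge\Gamma^c)$. The induction hypothesis and monotonicity give $\langle c\rangle\chi$, and (A2) gives $\langle d\rangle\chi$.

Finally, we count the logics. Call a preorder *reduced* if it contains no pair from $\{1,2\}\times\{3,4\}$. Deleting all such pairs from a preorder leaves a preorder with the same Hilbert calculus, and hence the same logic. Distinct reduced preorders give distinct logics because, by Theorem 2,

- $[b']p\models[b]p$ iff $b\preceq b'$;
- $\langle c\rangle p\models\langle d\rangle p$ iff $c\preceq d$;
- $[b]p,\langle c\rangle q\models\langle c\rangle p$ iff $c\preceq b$.

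A reduced preorder amounts to a preorder $P$ on $\{3,4\}$, a preorder $Q$ on $\{1,2\}$, and an upward closed subset of $P^{\mathrm{op}}\times Q$. A preorder on two points is discrete, one of two chains, or a cluster. The numbers of upward closed subsets are as follows.

| | discrete | chain | cluster |
|---|---|---|---|
| discrete | 16 | 9 | 4 |
| chain | 9 | 6 | 3 |
| cluster | 4 | 3 | 2 |

Counting the chain row and the chain column twice gives $16+4\cdot9+2\cdot4+4\cdot6+4\cdot3+2=98$. ∎
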